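# Counting Clusters in Topic Models with Mixed Membership Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models can describe continuous features, such as image embeddings, by Dirichlet-weighted averages of topic-specific Gaussian vectors. These mixed membership Gaussians are regarded as a generalization of Gaussian mixtures. A mixture of $t$ Gaussians can form $t$ clusters that are separated by arbitrarily deep valleys of the density. Here, we determine exactly how many such clusters the mixed membership model can form. With $m$ continuous features and Dirichlet concentration $\alpha_0$, the number is $t$ for $\alpha_0\le m$, it is $\min\{t,\lfloor\alpha_0/(\alpha_0-m)\rfloor\}$ for $m<\alpha_0<m+1$, and it is one for $\alpha_0\ge m+1$. The collapse at $m+1$ follows from a two-point inequality for the density that is uniform over all means, variances, and individual Dirichlet parameters. We also show that every linear function of the features has exactly one mode as soon as $\alpha_0\ge2$, and that this threshold is sharp.

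## 1 Introduction

Random convex combinations of Gaussian vectors are used for modeling hyperspectral images [Eches *et al.*, 2010] and multimodal documents [Giesen *et al.*, 2021]. The latter work extends latent Dirichlet allocation by a feature vector $y\in\mathbb R^m$ that is generated from $t$ topics as follows:

1. Sample proportions $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_t)$.
2. Independently sample $y_i\sim\mathcal N(\mu_i,\sigma_i^2I)$, where $\sigma_i>0$, for $i\in[t]=\{1,\dots,t\}$.
3. Return $y=\sum_ih_iy_i$.

The concentration $\alpha_0=\sum_i\alpha_i$ is a hyperparameter that is fixed before learning. [Giesen *et al.*, 2021] remark that the model reduces to a Gaussian mixture when all $\alpha_i$ are far below one, and they compare both kinds of model experimentally by varying $\alpha_0$. The hallmark of a mixture is that it can describe well-separated clusters. Here, we ask how much of this ability is left once $\alpha_0$ has been fixed.

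For Gaussian mixtures, the landscape of the density has been studied intensively, see [Ray and Lindsay, 2005; Améndola *et al.*, 2020; Améndola and Rodriguez, 2026]. Deep valleys are easy to obtain there, by moving the means apart. In the mixed membership model, blended samples fill the space between the means, and the noise level varies with the blend.

We are not aware of earlier work on the number of clusters in this model. The closest classical results concern the noise-free case with all $\alpha_i\ge1$, where the distribution is log-concave [Curry and Schoenberg, 1966; Prékopa, 1973]. They cover neither sparse priors nor topic noise. Recently, [Dharmawan and Chin, 2026] showed for two topics and one feature that a mixed membership model can be statistically hard to distinguish from a mixture, which is a complementary question.

We count the clusters for all $t$, $m$, and $\alpha_0$. It turns out that small individual $\alpha_i$ do not suffice for mixture-like behavior. For instance, with $100$ topics and $\alpha_i=0.02$, every one-dimensional projection of $y$ is unimodal, no matter how far apart the topics are.

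## 2 Clusters

Given $h$, the vector $y$ is Gaussian. Hence, its density is

$$f(y)=E\left[\frac{1}{(2\pi s(h)^2)^{m/2}}\exp\left(-\frac{|y-\mu(h)|^2}{2s(h)^2}\right)\right],\tag{1}$$

where $\mu(h)=\sum_ih_i\mu_i$ and $s(h)^2=\sum_ih_i^2\sigma_i^2$. The density is positive, real analytic, and vanishes at infinity. We denote its maximum by $\|f\|$.

Following [Hartigan, 1975], we regard clusters as connected regions of high density. As in [Chazal *et al.*, 2013], we measure them by the depth of the valleys between them. For $D\ge1$, we call a set of points *$D$-separated* if every path between two of its points $y\neq y'$ passes through a point where

$$f<\min\{f(y),f(y')\}/D .$$

The number $N_D(f)$ of *clusters of depth $D$* is the largest size of a $D$-separated set. Our main result is the following.

**Theorem 1.** *Let*

$$K=\begin{cases}t,&\alpha_0\le m,\\ \min\left\{t,\left\lfloor\dfrac{\alpha_0}{\alpha_0-m}\right\rfloor\right\},&m<\alpha_0<m+1,\\ 1,&\alpha_0\ge m+1.\end{cases}$$

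*There is a constant $D_0=D_0(t,m,\alpha_0)$ such that every model with $t$ topics, $m$ features, and concentration $\alpha_0$ satisfies $N_{D_0}(f)\le K$. Conversely, for every $D\ge 1$, some such model satisfies $N_D(f)\ge K$.*

The middle case has an intuitive explanation. For tiny $\sigma_i$, the density at $\mu_i$ behaves like $E[(1-h_i)^{-m}]$, which diverges exactly if $\alpha_i\ge\alpha_0-m$. Thus, each cluster costs $\alpha_0-m$ out of a budget of $\alpha_0$. This count would still allow several clusters up to $\alpha_0=2m$. Instead, $K$ drops from $\min\{t,m+1\}$ directly to one at $\alpha_0=m+1$.

From now on, let $n=m+1$ and $\alpha(Z)=\sum_{i\in Z}\alpha_i$. Unless stated otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $t$, $m$, and $\alpha_0$. We assume $t\ge2$ since the case $t=1$ is trivial. In the next section, we prove the collapse to a single cluster.

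## 3 Large Concentration

We first make the topics independent by adding a coordinate. The *height* of $X=(w,\xi)\in\mathbb R\times\mathbb R^m$ is $\mathrm{ht}(X)=w$. Let $\varphi_i$ be the density of $y_i$, and set

$$\pi_i(w,wy)=w^{\alpha_i-n}\varphi_i(y)\quad\text{for }w>0,$$

with $\pi_i=0$ at nonpositive heights. This is the density of $w(1,y_i)$ when $w$ is weighted by $w^{\alpha_i-1}dw$. Therefore, the convolution $T=\pi_1*\dots*\pi_t$ satisfies

$$T(w,wy)=B\,w^{\alpha_0-n}f(y),\qquad B=\frac{\prod_i\Gamma(\alpha_i)}{\Gamma(\alpha_0)}.\tag{2}$$

In particular, $T$ is bounded at bounded heights exactly if $\alpha_0\ge n$.

In statements about a single topic we drop the index. In their proofs we use *standard coordinates*: after the linear map $(w,\xi)\mapsto(w,(\xi-w\mu)/\sigma)$, we have $\mu=0$ and, up to a factor that cancels, $\pi(w,wz)=w^{\alpha-n}e^{-|z|^2/2}$. In these coordinates, we attach to every $P=(w,wz)$ with $w>0$ the norm

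$$\|(b,\xi)\|_P=\frac{|b|+(1+|z|)\,|\xi-bz|}{w}.$$

**Lemma 1.**

*(a) If $\|P'-P\|_P\le1/2$, then $\mathrm{ht}(P')/\mathrm{ht}(P)\in[1/2,3/2]$, $\pi(P')\asymp\pi(P)$, and $\|\cdot\|_{P'}\asymp\|\cdot\|_P$.*

*(b) If $0<\mathrm{ht}(q)\le\mathrm{ht}(P)/2$ and $2\,\mathrm{ht}(q)\le c\le4\,\mathrm{ht}(P)$, then*

$$\pi(P-q)\,\pi(q)\lesssim\frac{\pi(P)}{(1+\|q\|_P)^{n+1}}\Big[\pi(q)+\pi\big(q+c(1,\mu)\big)\Big].$$

*Proof.* (a) For $P'=(w',w'z')$, the assumption gives $|w'-w|\le w/2$ and $|z'-z|\le1/(1+|z|)$. All three claims follow.

(b) Write $q=\theta w(1,v)$ and $P-q=(1-\theta)w(1,u)$, so that $\theta\le1/2$ and $z=(1-\theta)u+\theta v$. By convexity of $|\cdot|^2$ and the definition of the norm,

$$\frac{\pi(P-q)}{\pi(P)}\lesssim e^{-\theta(|u|^2-|v|^2)/2},\qquad\|q\|_P\lesssim\theta(1+|u|+|v|)^2 .$$

If $\|q\|_P\le1/2$, the claim follows from (a). If $|u|\ge2|v|$, the first ratio is $\lesssim e^{-3\theta|u|^2/8}$ while $\|q\|_P\lesssim1+\theta|u|^2$, and the claim follows again.

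In the remaining case, $1/2<\|q\|_P\lesssim\theta(1+|v|)^2$. The point $q+c(1,0)$ is proportional to $(1,\rho v)$, where $\rho=\theta w/(\theta w+c)\in[\theta/5,1/3]$. Hence,

$$\frac{\pi(P-q)\,\pi(q)}{\pi(P)\,\pi(q+c(1,0))}\lesssim e^{|v|^2/4}\,\theta^{-n}e^{-4|v|^2/9}\lesssim(1+|v|)^{2n}e^{-7|v|^2/36}.$$

This is $\lesssim(1+|v|)^{-2n-2}\lesssim(1+\|q\|_P)^{-n-1}$. □

The next result is the core of our argument. Its form is modeled on the four functions theorem of [Ahlswede and Daykin, 1978], and the last step of its proof uses a section argument in the manner of [Rogers and Shephard, 1958].

**Proposition 1.** *If $\alpha_0\ge m+1$, then for all $y,y'\in\mathbb R^m$ and $\lambda\in[0,1]$,*

$$f(y)\,f(y')\lesssim\|f\|\,f\big(\lambda y+(1-\lambda)y'\big).$$

*Proof.* We may assume $0<\lambda\le1/2$. Set $x=\lambda(1,y)$, $x'=(1-\lambda)(1,y')$, and $M=B\lambda^{\alpha_0-n}\|f\|$. By (2), it suffices to show that $T(x)T(x')\lesssim M\,T(x+x')$.

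Let $L$ be the set of tuples $P=(P_1,\dots,P_t)$ with positive heights and $\sum_iP_i=x+x'$. Integrals under such a constraint refer to Lebesgue measure on any $t-1$ of the variables. Then $T(x+x')=\int_L\prod_i\pi_i(P_i)\,dP$ and $T(x)T(x')=\int_LJ(P)\,dP$, where

$$J(P)=\int_{\sum_iX_i=x}\ \prod_i\pi_i(X_i)\,\pi_i(P_i-X_i)\,dX .$$

*Step 1: Averaging.* Let $U(P)$ be the convex body of all $P'\in L$ with $\|P_i'-P_i\|_{P_i}\le1/2$ for every $i$, where the $i$-th norm is that of topic $i$. Fix $P'$ and shrink $U(P')$ about $P'$ by a small constant factor. By Lemma 1(a), every $P$ in the shrunken body satisfies $P'\in U(P)$, and the volumes satisfy $|U(P)|\lesssim|U(P')|$. Fubini's theorem thus gives

$$\int_LJ\lesssim\int_L\Big(\operatorname*{avg}_{U(P)}J\Big)\,dP .$$

It remains to prove, for fixed $P\in L$, that

$$\operatorname*{avg}_{U(P)}J\lesssim M\prod_i\pi_i(P_i).\tag{3}$$

*Step 2: Splitting.* Let $c_i=2\min\{\mathrm{ht}(P_i),\lambda\}$ and

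$$g_i(q)=\big[\pi_i(q)+\pi_i(q+c_i(1,\mu_i))\big]\,\mathbf 1\{0<\mathrm{ht}(q)\le\lambda\}.$$

Each of the $2^t$ terms of $g_1*\dots*g_t$ is bounded by the supremum of $T$ over heights at most $3t\lambda$. Since $\alpha_0\ge n$, Equation (2) yields

$$g_1*\dots*g_t\lesssim M .\tag{4}$$

Let $P'\in U(P)$. In the integral $J(P')$, let $q_i$ be the one of $X_i$ and $P_i'-X_i$ that has the smaller height. Then $\mathrm{ht}(q_i)\le\min\{\mathrm{ht}(P_i')/2,\lambda\}$, so Lemma 1(b) applies at $P_i'$ with $c=c_i$. Afterwards, Lemma 1(a) lets us replace $P_i'$ by $P_i$ in the bound.

Now split the integral according to the set $I=\{i:q_i=X_i\}$ and the dyadic size of $\max_i\|q_i\|_{P_i}$. With $g_i^R=g_i\mathbf 1\{\|\cdot\|_{P_i}\le R\}$, this gives

$$J(P')\lesssim\prod_i\pi_i(P_i)\sum_{I\subseteq[t]}\ \sum_{R=1,2,4,\dots}R^{-n-1}J_{I,R}(P'),$$

where $J_{I,R}(P')$ is the integral of $\prod_ig_i^R(q_i)$ under the constraint

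$$\sum_{i\in I}q_i-\sum_{i\notin I}q_i=b(P'),\qquad b(P')=x-\sum_{i\notin I}P_i' .$$

Hence, (3) follows if the average of $J_{I,R}$ over $U(P)$ is $\lesssim R^nM$. If $I$ or its complement is empty, this is immediate from (4).

*Step 3: From differences to sums.* Otherwise, let $G$ and $G'$ be the convolutions of the $g_i^R$ over $i\in I$ and $i\notin I$, respectively. Let $A$ and $A'$ be the corresponding Minkowski sums of the unit balls of the norms $\|\cdot\|_{P_i}$, and let $Q=A\cap A'$. Then $G$ is supported in $RA$, $G'$ is supported in $RA'$, and

$$J_{I,R}(P')=\int G(r)\,G'(r-b(P'))\,dr .$$

The affine map $b$ sends $U(P)$ onto $b(P)+Q/2$. By convexity, the volume of its fibers is at least $2^{-nt}$ times the largest fiber volume throughout some translate of $Q/4$. Thus, for uniform $P'\in U(P)$, the density of $b(P')$ is $\lesssim1/|Q|$, and

$$\operatorname*{avg}_{U(P)}J_{I,R}\lesssim\frac1{|Q|}\iint G(r)\,G'(r')\,\mathbf 1\{r-r'\in b(P)+Q\}\,dr\,dr' .$$

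Let $(d,d')$ be the difference of two pairs $(r,r')$ at which the integrand is nonzero. Then $d\in2RA$, $d'\in2RA'$, and $d-d'\in2Q$, which forces $d,d'\in4RQ$. Consequently, the sum $r+r'$ stays in one translate of $8RQ$. By (4), the double integral is at most $|8RQ|\sup(G*G')\lesssim R^n|Q|M$. □

If $y'$ is a maximizer of $f$, then Proposition 1 says that $f\gtrsim f(y)$ on the whole segment from $y$ to $y'$. Any two points can be joined through $y'$, which proves Theorem 1 for $\alpha_0\ge m+1$. In the next section, we use the same inequality for smaller concentrations.

## 4 Small Concentration

We first show that, at a maximizer of the density, a set of topics of total weight larger than $m$ cannot be nearly absent.

**Lemma 2.** *Let $\alpha_0\ge m+1$, $Z\subseteq[t]$, and $0<\delta\le1/2$. Then, for all $y$,*

$$f(y)\,\Pr[h_i\le\delta/2\text{ for all }i\in Z\mid y]\lesssim\delta^{\alpha(Z)-m}\log^t(1/\delta)\,\|f\| .$$

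*Proof.* Let $\pi^{[r]}$ denote the restriction of $\pi$ to heights at most $r$. We claim that, for each topic, there is a measure $\nu$ of total mass $\lesssim\log(1/\delta)$ with

$$\pi^{[2]}\lesssim\delta^{-\alpha}\,\pi^{[\delta]}*\nu .\tag{5}$$

In standard coordinates, let $\nu$ be the unit mass at the origin plus the density $\tilde\pi(w,wz)=w^{\alpha-n}e^{-|z|^2/16}\,\mathbf 1\{\delta/2\le w\le2\}$. The unit mass gives (5) at heights up to $\delta$.

Now let $P=(w,wz)$ with $\delta<w\le2$. The points $q=w'(1,v)$ with $w'\in[\delta/4,\delta/2]$ and $|v|\le1$ have $\pi$-mass $\gtrsim\delta^\alpha$. For each of them, $P-q$ has height in $[w/2,w]$ and is proportional to some $(1,u)$ with $|u|\le2|z|+1$. Hence, $\tilde\pi(P-q)\gtrsim\pi(P)$, which proves (5).

Let $F$ be the convolution of the $\pi_i^{[\delta]}$ for $i\in Z$ and the $\pi_i^{[2]}$ for $i\notin Z$. For every $w\in[1,2]$, the left side of the lemma is at most $F(w,wy)/B$. Apply (5) to all $i\notin Z$, and note that, by (2),

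$$\pi_1^{[\delta]}*\dots*\pi_t^{[\delta]}\lesssim B\,\delta^{\alpha_0-n}\|f\|\,\mathbf 1\{0<\mathrm{ht}\le t\delta\}.$$

We obtain

$$F(w,wy)\lesssim B\,\delta^{\alpha(Z)-n}\|f\|\int\mathbf 1\{0<w-\mathrm{ht}(X)\le t\delta\}\,\bar\nu(dX)$$

for a measure $\bar\nu$ of mass $\lesssim\log^t(1/\delta)$. Integrating over $w\in[1,2]$ gives the missing factor $\delta$. □

*Proof of the upper bound in Theorem 1.* For $j\in[t]$, set

$$f_j(y)=f(y)\,E[h_j^n\mid y].$$

Since $\max_jh_j\ge1/t$, we have $f_j\le f\lesssim\max_jf_j$. Moreover, $f_j$ is proportional to the density of the model in which $\alpha_j$ is replaced by $\alpha_j+n$. We call it *model $j$*. Its concentration exceeds $n$, so Proposition 1 and Lemma 2 apply to it. In particular, if $y_j^*$ maximizes $f_j$, then

$$f\ge f_j\gtrsim f_j(y)\quad\text{on the segment from }y\text{ to }y_j^* .\tag{6}$$

For each $y$, choose $j(y)$ with $f_{j(y)}(y)\gtrsim f(y)$. By (6), two points with the same index are not $D_0$-separated if $D_0$ is large. Hence, $N_{D_0}(f)\le t$.

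Now let $m<\alpha_0<m+1$ and $k=\lfloor\alpha_0/(\alpha_0-m)\rfloor+1$. Fix $\gamma>0$ with $k(\alpha_0-m-\gamma)>\alpha_0$. For a small $\delta>0$, define

$$A_j=\Big\{i:\ f_i(y_j^*)\ge\frac{(\delta/2)^n}{2t}\,f_j(y_j^*)\Big\},$$

and note that $j\in A_j$. For $i\notin A_j$, Markov's inequality in model $j$ gives

$$\Pr{}_j[h_i>\delta/2\mid y_j^*]\le(2/\delta)^n\,\frac{f_i(y_j^*)}{f_j(y_j^*)}<\frac1{2t}.$$

Thus, Lemma 2 for model $j$, with $Z=[t]\setminus A_j$ and $y=y_j^*$, shows that $1\lesssim\delta^{\alpha(Z)-m}\log^t(1/\delta)$. If $\delta$ is small enough in terms of $t$, $m$, and $\alpha_0$, this forces $\alpha(Z)\le m+\gamma$, that is,

$$\alpha(A_j)\ge\alpha_0-m-\gamma .$$

For $i\in A_{j(y)}$, two applications of (6) show that $f\gtrsim f(y)$ on the path from $y$ through $y_{j(y)}^*$ to $y_i^*$. Therefore, for large $D_0$, the sets $A_{j(y)}$ of $D_0$-separated points are pairwise disjoint. By the choice of $\gamma$, there are fewer than $k$ of them. □

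So far, the covariances have entered only through standard coordinates. Hence, the upper bound also holds for arbitrary positive definite topic covariances. In the next section, we show that spherical covariances already attain it.

## 5 Sharpness

### 5.1 Extremal Models

We now prove the lower bound in Theorem 1. Let $k=K\ge2$, so that $\alpha_0<m+1$. We first construct a model with $k$ topics.

**Setup.** If $\alpha_0>m$, let $\beta=\alpha_0-m$. Otherwise, fix any positive $\beta<\min\{1,\alpha_0/k\}$. Set $\alpha_i=\beta$ for $i<k$ and $\alpha_k=\alpha_0-(k-1)\beta\ge\beta$. The exponents

$$a=m-(\alpha_0-\beta)\qquad\text{and}\qquad b=m-(k-1)\beta$$

are nonnegative, and $a>0$ implies $b>0$.

Fix means such that any $m+1$ or fewer of them are affinely independent. If $b>0$, place $\mu_k$ outside the convex hull of the other means. If $b=0$, then $k-1=m/\beta>m$, and we place $\mu_k$ in the interior of this hull. Finally, let $\sigma_k=\sigma$ and $\sigma_i=\eta$ for $i<k$, where $\eta\le\sigma$ are small. In this subsection, constants may also depend on $\beta$ and the means.

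**Peaks.** If $1-h_i\le\sigma_i$, then $s(h)\asymp\sigma_i$ and $|\mu(h)-\mu_i|\lesssim\sigma_i$. This event has probability $\gtrsim\sigma_i^{\alpha_0-\alpha_i}$. By (1),

$$f(\mu_k)\gtrsim\sigma^{-b}\qquad\text{and}\qquad f(\mu_i)\gtrsim\eta^{-a}\quad(i<k).\tag{7}$$

If the exponent for topic $i$ is zero, we gain a logarithm. In this case, $R=1-h_i\sim\mathrm{Beta}(m,\alpha_i)$. Write $y=(1-R)y_i+RW$ with $W=\sum_{j\ne i}(h_j/R)y_j$. The variables $R$, $y_i$, and $W$ are independent. For some $c>0$, the density of $W$ is at least $c$ within distance $c$ of $\mu_i$:

- For $i<k$, on the event $h_k/R\ge1/2$, the vector $W$ is conditionally Gaussian with bounded mean and standard deviation in $[\sigma/2,\sigma]$. Here, $c$ depends on $\sigma$ but not on $\eta$.
- For $i=k$, the conditional mean of $W$ has a density that is bounded below near the interior point $\mu_k$, and the conditional standard deviation is $\asymp\eta$. Here, $c$ depends on neither $\sigma$ nor $\eta$.

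Restricting to $|y_i-\mu_i|\le\sigma_i$ now gives

$$f(\mu_i)\gtrsim c\int_{\sigma_i/c}^{1/2}R^{-m}R^{m-1}\,dR=c\log\frac{c}{2\sigma_i}.\tag{8}$$

**Valleys.** Let $S_i$ be the sphere of a small fixed radius around $\mu_i$, and let $y\in S_i$. Cover the simplex by dyadic cells $r_j\le h_j<2r_j$. Sort the $r_j$ as $r_{(1)}\ge r_{(2)}\ge\cdots$, with $r_{(l)}=0$ for $l>k$, and write $r_{\min}=\min_jr_j$.

The integrand in (1) is bounded whenever $|y-\mu(h)|\gtrsim1$. Up to an additive constant, we thus need only the cells with $r_{(2)}\gtrsim1$. If $y\in S_k$ and $b>0$, we may also assume $r_k\gtrsim1$.

On a cell, $s(h)\asymp s=\max\{\eta,\sigma r_k\}$. The cell contributes at most a constant times

$$\Psi(r)=\frac{\prod_jr_j^{\alpha_j}}{\prod_{l=2}^{m+1}\max\{s,r_{(l)}\}}.$$

To see this, eliminate the proportion of size $r_{(1)}\asymp1$, and bound the Dirichlet density by a constant times $\prod_jr_j^{\alpha_j-1}$. Suppose that $p$ of the numbers $r_{(2)},\dots,r_{(m+1)}$ exceed $s$. By affine independence, integrating the Gaussian kernel over the corresponding $p$ proportions gives $\lesssim s^{p-m}$. Every remaining proportion contributes the length $r_j$ of its range.

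We can write $-\log\Psi(r)=\int_0^1e(\tau)\,d\tau/\tau$, where

$$e(\tau)=\sum_{j:\,r_j<\tau}\alpha_j-\mathbf 1\{\tau>s\}\cdot\#\{2\le l\le m+1:\ r_{(l)}<\tau\}.$$

The range $\tau>r_{(2)}$ contributes a bounded amount. For $\tau\le r_{(2)}$, let $N\ge2$ be the number of indices $j$ with $r_j\ge\tau$. There are three cases:

- If $\tau\le s$ or $N>m$, then $e(\tau)\ge\beta\,\mathbf 1\{\tau>r_{\min}\}$.
- If $s<\tau\le r_k$ and $N\le m$, then $e(\tau)=(N-1)(1-\beta)-b$.
- If $\tau>\max\{s,r_k\}$ and $N\le m$, then $e(\tau)=(N-1)(1-\beta)-a$.

Let $\varepsilon=\min\{\beta,1-\beta\}/2$. The second case lies within $\sigma r_k<\tau\le r_k$, and the third within $\tau>\max\{\eta,r_k\}$. Therefore,

$$\Psi(r)\lesssim r_{\min}^{\varepsilon}\ \sigma^{-(b-\varepsilon)_+}\ \max\{\eta,r_k\}^{-(a-\varepsilon)_+}.$$

The sum of $r_{\min}^\varepsilon$ over all cells is finite. For $y\in S_k$, the last factor is bounded because $a=0$ or $r_k\gtrsim1$. Hence,

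$$\max_{S_k}f\lesssim\sigma^{-(b-\varepsilon)_+},\qquad\max_{S_i}f\lesssim\sigma^{-(b-\varepsilon)_+}\,\eta^{-(a-\varepsilon)_+}\quad(i<k).\tag{9}$$

**Separation.** Compare (7) and (8) with (9). Given $D$, we can first choose $\sigma$ such that $f(\mu_k)>D\max_{S_k}f$ for all $\eta\le\sigma$. Then we can choose $\eta$ such that $f(\mu_i)>D\max_{S_i}f$ for all $i<k$. Every path from $\mu_i$ to $\mu_j$ crosses both $S_i$ and $S_j$, so the $k$ means are $D$-separated.

If $t>k$, add $t-k$ arbitrary topics whose Dirichlet parameters tend to zero and are subtracted from $\alpha_k$. The densities converge locally uniformly, so the strict inequalities persist. This completes the proof of Theorem 1. □

### 5.2 Fixed Priors

The extremal models use particular Dirichlet parameters. The next result concerns a prescribed prior. For $\alpha_0\le m$, it shows that arbitrarily deep valleys are possible if and only if some $\alpha_i$ is smaller than one.

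**Proposition 2.** *Fix $\alpha_1\le\dots\le\alpha_t$.*

*(a) If $\alpha_1\ge1$, then there is a constant $D_0(t,m,\alpha_0)$ with $N_{D_0}(f)=1$ for all means and variances.*

*(b) If $\alpha_1<1$ and $\alpha_0-\alpha_1<m$, then for every $D$ there are means and variances with $N_D(f)\ge2$.*

*Proof.* (a) Let $\sigma_j$ be minimal, so that $s(h)\ge\sigma_j/\sqrt t$. For $0\le\lambda\le1/2$, set $y'=(1-\lambda)y+\lambda\mu_j$ and $h'=(1-\lambda)h+\lambda e_j$. Then

$$y'-\mu(h')=(1-\lambda)(y-\mu(h)),\qquad(1-\lambda)s(h)\le s(h')\lesssim s(h).$$

Since $\alpha_j\ge1$, the Dirichlet density at $h'$ is $\gtrsim$ that at $h$. Substituting in (1) gives $f(y')\gtrsim f(y)$. For $\lambda=1/2$, we have $h_j'\ge1/2$ and thus also $f_j(y')\gtrsim f(y)$. By (6), every $y$ is joined to $y_j^*$ by a path on which $f\gtrsim f(y)$.

(b) Here, constants may depend on the prior. Let $\mu_1$ be a unit vector and $\sigma_1=\eta$. For $i\ge2$, let $\mu_i=0$ and $\sigma_i=\sigma\ge\eta$. As in (7), the events $h_1\le\sigma$ and $1-h_1\le\eta$ give

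$$f(0)\gtrsim\sigma^{\alpha_1-m}\qquad\text{and}\qquad f(\mu_1)\gtrsim\eta^{\alpha_0-\alpha_1-m}.$$

On the separating hyperplane $\langle y,\mu_1\rangle=1/2$, proportions with $|h_1-1/2|>1/4$ contribute $\lesssim1$. For the others, $s(h)\asymp\sigma$, and integrating over $h_1$ shows that $f\lesssim\sigma^{1-m}$. Now choose first $\sigma$ and then $\eta$ small. □

## 6 Linear Features

An orthogonal projection of $y$ follows a model of the same type with the same prior. By Theorem 1, projections to at most $\alpha_0-1$ dimensions therefore have only valleys of bounded depth. In one dimension, they have no valleys at all.

**Theorem 2.** *If $\alpha_0\ge2$, then for every $u\ne0$ the density of $\langle u,y\rangle$ is strictly increasing up to some point and strictly decreasing after it. For every $\alpha_0<2$ and $t\ge2$, this fails for some model.*

The proof uses the inclusion theorem for prestarlike functions [Suffridge, 1976; Ruscheweyh, 1977], which we state with the order written as $1-a/2$. For a bounded complex sequence with $c_0=1$ and for $a>0$, let

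$$\Phi_a(\zeta)=\sum_{k\ge0}\frac{a(a+1)\cdots(a+k-1)}{k!}\,c_k\zeta^k .$$

The theorem says that if

$$\Phi_a(\zeta)\ne0\quad\text{and}\quad\mathrm{Re}\,\frac{\zeta\Phi_a'(\zeta)}{\Phi_a(\zeta)}>-\frac a2\qquad\text{for all }|\zeta|<1,\tag{10}$$

then (10) also holds with $a$ replaced by any smaller positive number. The idea of imposing this condition on a whole family of discs is due to [Ruscheweyh *et al.*, 2009].

*Proof of Theorem 2.* The second claim follows from Theorem 1 with $m=1$. For the first, call a bounded real random variable $Y$ *$a$-regular* if $\Phi_a(\zeta)=E[(1-\zeta\ell(Y))^{-a}]$ satisfies (10) for every complex affine function $\ell$ with $|\ell(Y)|\le1$ almost surely. Constants are $a$-regular for every $a$. By the inclusion theorem with $c_k=E[\ell(Y)^k]$, regularity is preserved when $a$ decreases.

Suppose that $Y_i$ is $\alpha_i$-regular and that $h,Y_1,\dots,Y_t$ are independent. The support of $Y=\sum_ih_iY_i$ contains that of each $Y_i$. We use the classical identity

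$$E\Big[\Big(\sum_ih_ib_i\Big)^{-\alpha_0}\Big]=\prod_ib_i^{-\alpha_i}\qquad(\mathrm{Re}\,b_i>0),$$

see [Cifarelli and Regazzini, 1990]. It shows that the function $\Phi_{\alpha_0}$ of $Y$ is the product of the functions $\Phi_{\alpha_i}$ of the $Y_i$. Hence, $Y$ is $\alpha_0$-regular.

In particular, affine images of $\mathrm{Beta}(p,p)$ variables are $2p$-regular, because they are Dirichlet averages of two constants. They are thus $\alpha_i$-regular for large $p$, and they approximate every Gaussian weakly as $p\to\infty$. Since $\alpha_0\ge2$, it follows that $\langle u,y\rangle$ is a weak limit of $2$-regular variables.

Let $Y$ be $2$-regular with $|Y|\le C$, and let $G(z)=E[(z-Y)^{-2}]$ for $\mathrm{Im}\,z>0$. Take

$$\ell(x)=\frac{x+iL}{\sqrt{L^2+C^2}}\qquad\text{and}\qquad\zeta=\frac{\sqrt{L^2+C^2}}{z+iL}.$$

For large $L$, we have $|\zeta|<1$ and $\Phi_2(\zeta)=(z+iL)^2G(z)$. Condition (10) becomes $G(z)\ne0$ and $\mathrm{Re}[(z+iL)G'(z)/G(z)]<-1$. Letting $L\to\infty$ gives $\mathrm{Im}(G'/G)\ge0$.

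Thus, $\arg G(x+i\epsilon)$ is nondecreasing in $x$ for every $\epsilon>0$. It runs from $-2\pi$ to $0$ because $z^2G(z)\to1$ as $|z|\to\infty$. Hence, $\mathrm{Im}\,G(x+i\epsilon)/\pi$ is first nonnegative and then nonpositive. This function is the derivative of the density of $Y$ plus independent Cauchy noise of scale $\epsilon$, so this sum is unimodal.

Weak limits of unimodal laws are unimodal [Dharmadhikari and Joag-Dev, 1988]. Therefore, $Y$ and $\langle u,y\rangle$ are unimodal. The monotonicity is strict because the density of $\langle u,y\rangle$ is real analytic. □

The experiments of [Giesen *et al.*, 2021] use $m=512$ and $\alpha_0\in\{1,50\}$. Both settings allow $t$ clusters in the full feature space. However, with $\alpha_0=50$, every linear feature of every fitted model is unimodal, whatever the data. A single multimodal linear feature of the data distribution rules out all $\alpha_0\ge2$, for every number of topics.

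## 7 Conclusions

We have determined how many arbitrarily deep clusters mixed membership Gaussians can form. The model keeps the full capacity of a mixture for $\alpha_0\le m$, and it has only one such cluster for $\alpha_0\ge m+1$. In between, each cluster uses up $\alpha_0-m$ of the concentration. Our count concerns the depth of the valleys, not the probability mass of the clusters, and we have not optimized the constant $D_0$. For $m=1$ and $\alpha_0\ge2$, Theorem 2 shows that $D_0=1$ works. Whether shallow valleys also disappear at $\alpha_0=m+1$ when $m\ge2$ remains open.

## References

[Ahlswede and Daykin, 1978] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:183–185, 1978.

[Améndola *et al.*, 2020] C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9(3):587–600, 2020.

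[Améndola and Rodriguez, 2026] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[Chazal *et al.*, 2013] F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba. Persistence-based clustering in Riemannian manifolds. *Journal of the ACM*, 60(6):41, 2013.

[Cifarelli and Regazzini, 1990] D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18(1):429–442, 1990.

[Curry and Schoenberg, 1966] H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV: The fundamental spline functions and their limits. *Journal d'Analyse Mathématique*, 17:71–107, 1966.

[Dharmadhikari and Joag-Dev, 1988] S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[Dharmawan and Chin, 2026] S. H. Dharmawan and P. Chin. When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863, 2026.

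[Eches *et al.*, 2010] O. Eches, N. Dobigeon, C. Mailhes, and J.-Y. Tourneret. Bayesian estimation of linear mixtures using the normal compositional model. Application to hyperspectral imagery. *IEEE Transactions on Image Processing*, 19(6):1403–1413, 2010.

[Giesen *et al.*, 2021] J. Giesen, P. Kahlmeyer, S. Laue, M. Mitterreiter, F. Nussbaum, C. Staudt, and S. Zarrieß. Method of moments for topic models with mixed discrete and continuous features. In *Proceedings of the International Joint Conference on Artificial Intelligence (IJCAI)*, 2021.

[Hartigan, 1975] J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[Ray and Lindsay, 2005] S. Ray and B. G. Lindsay. The topography of multivariate normal mixtures. *Annals of Statistics*, 33(5):2042–2065, 2005.

[Rogers and Shephard, 1958] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, 33:270–281, 1958.

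[Ruscheweyh, 1977] S. Ruscheweyh. Linear operators between classes of prestarlike functions. *Commentarii Mathematici Helvetici*, 52:497–509, 1977.

[Ruscheweyh *et al.*, 2009] S. Ruscheweyh, L. Salinas, and T. Sugawa. Completely monotone sequences and universally prestarlike functions. *Israel Journal of Mathematics*, 171:285–304, 2009.

[Suffridge, 1976] T. J. Suffridge. Starlike functions as limits of polynomials. In *Advances in Complex Function Theory*, Lecture Notes in Mathematics 505, pages 164–203. Springer, 1976.
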